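# Near-Optimal Sparse Fourier Representations via a Fourth Moment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the sparse Fourier sampling theorem of Gilbert, Guha, Indyk, Muthukrishnan and Strauss. For a signal of any length $N$, a $B$-term Fourier representation with squared error at most $1+\epsilon$ times the optimum can be found from non-adaptive samples, in time polynomial in $B\log(N)\log(M)/\epsilon$, where $M$ measures precision. The proof uses no permutation of the spectrum, no pass-band estimates, no norm estimation and no arithmetic property of $N$. A single fourth-moment identity replaces them.

## 1. INTRODUCTION

A signal $\mathbf A$ of length $N$ has an expansion $\mathbf A=\sum_\omega\widehat{\mathbf A}(\omega)\psi_\omega$ in the orthonormal basis $\psi_\omega(t)=N^{-1/2}e^{2\pi i\omega t/N}$. Its best $B$-term representation $\mathbf R_{\rm opt}$ keeps the $B$ largest terms. Gilbert, Guha, Indyk, Muthukrishnan and Strauss [5] showed that one can do almost as well while reading very little of $\mathbf A$. Their algorithm chooses sample positions independently of the signal and runs in time $\mathrm{poly}(B\log(N)\log(M)/\epsilon)$. With probability at least $3/4$ it returns a $B$-term representation $\mathbf R$ such that, up to the precision specified by $M$,

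$$\|\mathbf A-\mathbf R\|_2^2\le(1+\epsilon)\|\mathbf A-\mathbf R_{\rm opt}\|_2^2 .$$

Our *main result* is a simpler proof of this theorem, for every $N$ and every complex signal (Theorem 5). The hard part is finding the large coefficients. To do so, we replace a signal $\mathbf F(t)$ by

$$\mathbf F(t)+z\,\mathbf F(t+b),$$

where $b$ is a random shift and $z$ is a random fourth root of unity. We do this $k$ times, treat the result as a pure tone, and read off its frequency. The operation multiplies the spectrum by a random function $g$, and

$$\mathbb E\,|g(\omega)g(\xi)|^2=\begin{cases}6^k,&\xi=\omega,\\ 4^k,&\xi\ne\omega.\end{cases}$$

Because $6>4$, each large coefficient has a noticeable chance of outweighing all the others together. Our running time is a polynomial of high degree, and we make no claim of efficiency beyond that of the theorem itself.

We next compare the proof with earlier ones and identify what it borrows.

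**Sparse Fourier Transforms.** The proof in [5] permutes the spectrum and applies a bank of band-pass filters. It then locates a frequency using sixteen further filters and a norm estimator that clips spikes. Its greedy pursuit cannot discard a frequency, so it needs an invariant showing that every choice remains acceptable. Composite $N$ requires separate arguments, which are sketched there.

The faster versions in [6, 7, 16] retain the permutation and band-pass filtering. Hassanieh, Indyk, Katabi and Price [10] obtain a nearly optimal running time when $N$ is a power of two. They construct flat window functions, control collisions and offsets within buckets, and locate frequencies by repeated tests at each scale. The algorithms of [9] and [14] have simple structures, but their running times are polynomial in $N$, so they do not give the theorem.

**Learning Theory and Cryptography.** A second approach searches a tree of frequency sets, estimating the energy of each [1, 8, 13]. Galbraith, Laity and Shani [4] give a simplified account. The running time stated there depends polynomially on the supremum norm of the signal relative to the threshold, and this ratio is uncontrolled in our setting. Cheraghchi and Lyu [3] recently gave a non-adaptive tree search for arbitrary signals on $(\mathbb Z/q^a\mathbb Z)^d$, with $q$ fixed. They use far fewer samples than we do, by means of multiscale tests, a supermartingale analysis and least squares.

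**Borrowed Ideas.** Sampling at subset sums of a few random points, with guessed signs, comes from Rackoff's proof of the Goldreich–Levin theorem (see [4, §3.1.1]). The function $2^{-k}|g|^2$ is a classical Riesz product. Products of two-term filters, chosen adaptively for exactly sparse signals, appear in the work of Kapralov, Velingker and Zandieh [11].

Lemma 1 is the estimator of [5]. Lemma 2 is a form of Kitaev's phase estimation [12], and phase differences are also used in [10]. The outer loop is iterative hard thresholding [2], and Lemma 4 is a standard exchange argument from sparse recovery (compare [15]). We prove all three lemmas below. The ingredient we have not seen elsewhere is the fourth-moment isolation argument of Lemma 3.

**Organization.** Section 2 fixes the model, and Section 3 outlines the algorithm. Section 4 contains the whole proof. Section 5 extends it to smaller failure probabilities and to all finite abelian groups.

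## 2. NOTATION AND PRELIMINARIES

Times and frequencies lie in $\mathbb Z_N$, with $N\ge2$. Write $e(x)=e^{2\pi ix}$, so that

$$\widehat{\mathbf F}(\omega)=N^{-1/2}\sum_t\mathbf F(t)\,e(-\omega t/N).$$

We write $\|\cdot\|$ for the $\ell^2$ norm. Parseval's identity is $\|\mathbf F\|=\|\widehat{\mathbf F}\|$.

A frequency $\omega$ is *$\gamma$-significant* for $\mathbf F$ if $|\widehat{\mathbf F}(\omega)|>\gamma\|\mathbf F\|$. There are at most $\gamma^{-2}$ such frequencies.

A *$B$-term representation* is a linear combination of at most $B$ of the $\psi_\omega$, stored as a list of frequencies and coefficients. Throughout,

$$\delta=\|\mathbf A-\mathbf R_{\rm opt}\|^2 .$$

The vector $\mathrm{Top}_B(y)$ keeps $B$ entries of $y$ of largest modulus and is zero elsewhere. We write $[x]$ for an integer nearest to $x$. Ties are broken arbitrarily.

As in [5], arithmetic has unit cost. We include comparisons, rounding, evaluating $\psi_\omega(t)$ and drawing a uniform element of $\mathbb Z_N$. Sampling is *non-adaptive* if the positions read depend only on the parameters and the random choices.

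The precision convention of [5, §2] is that $\|\mathbf A\|^2\le M$, and that squared error at most $1$ counts as exact recovery. The goal is therefore

$$\|\mathbf A-\mathbf R\|^2\le\max\{(1+\epsilon)\delta,\ 1\}.$$

## 3. AN IDEAL ALGORITHM

We keep the three stages named in [5]. Given a current $B$-term representation $\mathbf R$, with residual $\mathbf F=\mathbf A-\mathbf R$, they are:

- *Identification:* list the significant frequencies of $\mathbf F$.
- *Estimation:* compute their coefficients.
- *Iteration:* add these terms to $\mathbf R$, keep the $B$ largest, and repeat.

If we could list every frequency and compute its coefficient exactly, one round would give $\mathbf R_{\rm opt}$. Sampling determines the coefficients only to within a small multiple of $\|\mathbf F\|$. This suffices, because that uncertainty shrinks with the residual. The algorithm never needs to know $\|\mathbf F\|$.

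## 4. A FEASIBLE ALGORITHM

### 4.1 Estimating Individual Fourier Coefficients

**Lemma 1.** *Let $t_1,\dots,t_m$ be independent and uniform in $\mathbb Z_N$, and put*

$$c_\omega=\frac1m\sum_{j=1}^m\sqrt N\,\mathbf F(t_j)\,e(-\omega t_j/N).\tag{1}$$

*For each $\omega$ and each $\gamma>0$, the probability that $|c_\omega-\widehat{\mathbf F}(\omega)|>\gamma\|\mathbf F\|$ is at most $1/(m\gamma^2)$.*

**Proof.** The $m$ terms being averaged are independent, with mean $\widehat{\mathbf F}(\omega)$ and mean squared modulus $\|\mathbf F\|^2$. Apply Chebyshev's inequality. ∎

### 4.2 Reading Off a Frequency

Let $n=\lceil\log_2N\rceil+1$, and let $H=\{0,1,2,4,\dots,2^n\}$, a set of $n+2$ integers.

Given complex numbers $v=(v_h)_{h\in H}$, for $0\le j\le n$ let $\alpha_j\in[-\frac12,\frac12]$ be a multiple of $\frac1{12}$ nearest to $\frac1{2\pi}\arg(v_{2^j}\overline{v_0})$. Here $\arg$ takes values in $(-\pi,\pi]$ and $\arg0=0$. Finding $\alpha_j$ takes a constant number of arithmetic operations and comparisons. Define

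$$\mathrm{Read}(v)=\Big[N\sum_{j=0}^{n-1}\frac{[2\alpha_j-\alpha_{j+1}]}{2^{j+1}}\Big]\bmod N .$$

**Lemma 2.** *Suppose that $v_h=C\,e(\omega h/N)(1+r_h)$ for all $h\in H$, where $C\neq0$ and $|r_h|<1/3$. Then $\mathrm{Read}(v)=\omega$.*

**Proof.** Regard $\omega$ as an integer. Since $1/3<\sin(\pi/8)$, we have $|\arg(1+r_h)|<\pi/8$. Hence there are integers $p_j$ such that

$$\alpha_j=2^j\omega/N-p_j+\theta_j,\qquad|\theta_j|<\tfrac18+\tfrac1{24}=\tfrac16 .$$

As $|2\theta_j-\theta_{j+1}|<1/2$, it follows that $[2\alpha_j-\alpha_{j+1}]=p_{j+1}-2p_j$. The sum defining $\mathrm{Read}(v)$ therefore telescopes to $2^{-n}p_n-p_0$, and

$$N(2^{-n}p_n-p_0)=\omega-Np_0+N2^{-n}(\theta_n-\alpha_n).$$

The last term has modulus less than $\frac12\cdot\frac23$, so rounding removes it. ∎

### 4.3 Isolation

**Definition 1.** A *trial of order $k$* on $\mathbf F$ draws $a,b_1,\dots,b_k\in\mathbb Z_N$ and $z_1,\dots,z_k\in\{1,i,-1,-i\}$, all uniformly and independently. With

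$$\mathbf G(t)=\sum_{S\subseteq\{1,\dots,k\}}\Big(\prod_{l\in S}z_l\Big)\,\mathbf F\Big(t+\sum_{l\in S}b_l\Big),$$

it computes $v_h=\mathbf G(a+h)$ for $h\in H$ and outputs $\mathrm{Read}(v)$.

A trial reads $2^k(n+2)$ values of $\mathbf F$, at positions that do not depend on $\mathbf F$.

**Lemma 3.** *Suppose that $(3/2)^k\ge9(n+2)/\gamma^2$ and that $\omega$ is $\gamma$-significant for $\mathbf F$. Then a trial of order $k$ outputs $\omega$ with probability at least $4^{-k}$.*

**Proof.** Replacing $t$ by $t+b$ multiplies $\psi_\xi$ by $e(\xi b/N)$. Thus $\widehat{\mathbf G}=g\widehat{\mathbf F}$, where

$$g(\xi)=\prod_{l=1}^k\big(1+z_l\,e(\xi b_l/N)\big).$$

Consider one pair $(b,z)$, and put $u=e(\omega b/N)$ and $w=e(\xi b/N)$. The random variables $1,z,z^2$ are orthonormal, so

$$\mathbb E_z|(1+zu)(1+zw)|^2=1+|u+w|^2+1=4+2\,\mathrm{Re}(u\overline w).$$

The mean of $u\overline w$ over $b$ is $1$ if $\xi=\omega$ and $0$ otherwise. By independence of the $k$ pairs,

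$$\mathbb E\,|g(\omega)g(\xi)|^2=\begin{cases}6^k,&\xi=\omega,\\4^k,&\xi\ne\omega.\end{cases}\tag{2}$$

Write $c=\widehat{\mathbf F}(\omega)$ and $\mathbf G=g(\omega)c\,\psi_\omega+\rho$. We compare the tone with the noise $\rho$, giving more weight to the outcomes that amplify $\omega$:

$$Z=|g(\omega)|^2\Big(|g(\omega)c|^2-9N\sum_{h\in H}|\rho(a+h)|^2\Big).$$

For each $h$, Parseval's identity gives

$$N\,\mathbb E_a|\rho(a+h)|^2=\|\rho\|^2=\sum_{\xi\ne\omega}|g(\xi)\widehat{\mathbf F}(\xi)|^2 .$$

The hypotheses imply $6^k|c|^2\ge9(n+2)4^k\|\mathbf F\|^2$. So, by (2),

$$\mathbb EZ=6^k|c|^2-9(n+2)\,4^k\big(\|\mathbf F\|^2-|c|^2\big)\ \ge\ 4^k|c|^2 .$$

On the other hand, $|g|\le2^k$, so $Z\le16^k|c|^2$ always. Since $c\neq0$, we conclude that $\Pr[Z>0]\ge4^{-k}$.

When $Z>0$, every $h\in H$ satisfies $|\rho(a+h)|<|g(\omega)c|/(3\sqrt N)$. Lemma 2 then applies with $C=g(\omega)c\,\psi_\omega(a)$, and the trial outputs $\omega$. ∎

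### 4.4 Iteration

**Lemma 4.** *Let $D\ge\sqrt\delta$ and $0<\gamma\le1$. If $|y_\omega-\widehat{\mathbf A}(\omega)|\le\gamma D$ for every $\omega$, then*

$$\|\widehat{\mathbf A}-\mathrm{Top}_B(y)\|^2\le\delta+9B\gamma D^2 .$$

**Proof.** Write $x=\widehat{\mathbf A}$. Let $S$ and $S^*$ be the sets of $B$ indices kept by $\mathrm{Top}_B(y)$ and $\mathrm{Top}_B(x)$, respectively. Then

$$\|x-\mathrm{Top}_B(y)\|^2=\delta+\sum_{\omega\in S}|x_\omega-y_\omega|^2+\sum_{\omega\in S^*\setminus S}|x_\omega|^2-\sum_{\xi\in S\setminus S^*}|x_\xi|^2 .$$

The first sum is at most $B\gamma^2D^2\le B\gamma D^2$. The other two have the same number of terms, at most $B$, so pair their indices arbitrarily. For each pair $(\omega,\xi)$ we have $|y_\omega|\le|y_\xi|$, and hence $|x_\omega|\le|x_\xi|+2\gamma D$. Also $|x_\xi|\le\sqrt\delta\le D$, because $\xi\notin S^*$. Therefore

$$|x_\omega|^2-|x_\xi|^2\le4\gamma D^2+4\gamma^2D^2\le8\gamma D^2 .$$

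Summing over the pairs proves the lemma. ∎

We can now prove the main theorem.

**Theorem 5.** *Let $N\ge2$, $1\le B\le N$, $0<\epsilon\le1$ and $M\ge2$. There is a randomized algorithm that samples non-adaptively, runs in time $\mathrm{poly}(B\log(N)\log(M)/\epsilon)$, and outputs a $B$-term representation $\mathbf R$. For every $\mathbf A\in\mathbb C^N$, with probability at least $3/4$,*

$$\|\mathbf A-\mathbf R\|^2\le\max\big\{(1+\epsilon)\|\mathbf A-\mathbf R_{\rm opt}\|^2,\ \|\mathbf A\|^2/M\big\}.$$

When $\|\mathbf A\|^2\le M$, the second term is at most $1$, which gives the theorem of [5]. If instead $M$ bounds the ratio $\|\mathbf A\|^2/\delta$, the second term can be dropped.

**Proof.** Put $\gamma=\epsilon/(36B)$, and let $k$ be the least integer with $(3/2)^k\ge9(n+2)/\gamma^2$. Set

$$J=\lceil\log_2M\rceil,\qquad L=\lceil4^k\ln(8J/\gamma^2)\rceil,\qquad m=\lceil8JL/\gamma^2\rceil,$$

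and run the algorithm of Figure 1.

> **Figure 1: The algorithm.**
>
> Start with $\mathbf R=0$. Perform $J$ rounds, each with fresh randomness, and then output $\mathbf R$. In each round, let $\mathbf F=\mathbf A-\mathbf R$.
>
> 1. Run $L$ independent trials of order $k$ on $\mathbf F$. Let $\Lambda$ be the set of outputs.
> 2. Draw $m$ new uniform points, and compute $c_\omega$ by (1) for $\omega\in\Lambda$. Take $c_\omega=0$ for $\omega\notin\Lambda$.
> 3. Put $y_\omega=\widehat{\mathbf R}(\omega)+c_\omega$, and replace $\widehat{\mathbf R}$ by $\mathrm{Top}_B(y)$.

*Cost.* We have $2^k\le(3/2)^{2k}=O(n^2/\gamma^4)$, so $2^k$, $L$ and $m$ are all polynomially bounded. A round uses $2^k(n+2)L+m$ values of $\mathbf F$. Each requires the value of $\mathbf A$ at the same position and $O(B)$ operations. The vector $y$ is stored as a list of at most $B+L$ entries. The total time is therefore as claimed. All sample positions are determined by the random draws, so they can be fixed before $\mathbf A$ is read.

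*Success probability.* Call a round *good* if

$$|c_\omega-\widehat{\mathbf F}(\omega)|\le\gamma\|\mathbf F\|\qquad\text{for every }\omega\in\mathbb Z_N .$$

Condition on the earlier rounds, which fixes $\mathbf F$. By Lemma 3, the probability that $\Lambda$ misses some $\gamma$-significant frequency is at most $\gamma^{-2}\exp(-L4^{-k})\le1/(8J)$. Given $\Lambda$, Lemma 1 shows that the displayed inequality fails for some $\omega\in\Lambda$ with probability at most $L/(m\gamma^2)\le1/(8J)$. If neither event occurs, the round is good. Hence all $J$ rounds are good with probability at least $3/4$.

*Error.* Let $D$ and $D'$ be the values of $\|\mathbf A-\mathbf R\|$ before and after a good round. Since $\mathbf R$ has at most $B$ terms, $D\ge\sqrt\delta$. Since $y_\omega-\widehat{\mathbf A}(\omega)=c_\omega-\widehat{\mathbf F}(\omega)$, Lemma 4 gives

$$D'^2\le\delta+\tfrac\epsilon4D^2 .$$

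If $D'^2>(1+\epsilon)\delta$, then $\delta\le(1-\frac\epsilon2)D'^2$, and the last display yields $D'^2\le D^2/2$. In either case,

$$D'^2\le\max\{(1+\epsilon)\delta,\ D^2/2\}.$$

After $J$ good rounds the squared error is thus at most $\max\{(1+\epsilon)\delta,\ 2^{-J}\|\mathbf A\|^2\}$, and $2^{-J}\le1/M$. ∎

## 5. TWO EXTENSIONS

**Corollary 6.** *For $0<p\le1/4$, Theorem 5 holds with success probability $1-p$, in time that is also polynomial in $\log(1/p)$.*

**Proof.** Take $L=\lceil4^k\ln(2J/(p\gamma^2))\rceil$, so that Step 1 misses a significant frequency with probability at most $p/(2J)$.

In Step 2, form $s=\lceil8\ln(2JL/p)\rceil$ independent estimates (1), each with $m=\lceil8/\gamma^2\rceil$. Take the medians of their real and imaginary parts. By Lemma 1, each estimate is within $\gamma\|\mathbf F\|/\sqrt2$ of $\widehat{\mathbf F}(\omega)$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this close, except with probability at most $e^{-s/8}\le p/(2JL)$. In that case the median estimate is within $\gamma\|\mathbf F\|$. Each round is therefore good with probability at least $1-p/J$. ∎

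**Corollary 7.** *Theorem 5 holds for signals on any group $\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$, where every $N_r\ge2$ and $N=N_1\cdots N_d$. The polynomial bounding the time does not depend on the group.*

**Proof.** Replace $e(\omega t/N)$ by $e(\sum_r\omega_rt_r/N_r)$. Let $H$ be the list consisting of $0$ and, for each $r$, the multiples of the $r$th unit vector by $2^j$ for $0\le j\le\lceil\log_2N_r\rceil+1$. Then $|H|\le1+4\log_2N$. Use $|H|$ in place of $n+2$, and read each coordinate of $\omega$ separately by Lemma 2. Every other step uses only the multiplicativity and orthogonality of characters. ∎

Corollary 7 includes groups with large prime factors, which [3] does not treat. It does not approach the sample bounds of that paper.

## 6. CONCLUSION

The theorem of [5] follows from Chebyshev's inequality, a telescoping sum, the identity (2) and an exchange argument. Two choices keep the proof short. First, a trial is asked to succeed only with inverse polynomial probability, which a random product filter achieves on any finite abelian group. Second, the representation is cut back to $B$ terms in every round, so its error is the only quantity that the analysis carries forward.

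## 7. REFERENCES

[1] A. Akavia, S. Goldwasser and S. Safra. Proving hard-core predicates using list decoding. FOCS 2003.

[2] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis* 27(3), 2009.

[3] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.

[4] S. D. Galbraith, J. Laity and B. Shani. Finding significant Fourier coefficients: clarifications, simplifications, applications and limitations. arXiv:1607.01842, 2016.

[5] A. C. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan and M. Strauss. Near-optimal sparse Fourier representations via sampling. STOC 2002.

[6] A. C. Gilbert, S. Muthukrishnan and M. Strauss. Improved time bounds for near-optimal sparse Fourier representations. Proc. SPIE, Wavelets XI, 2005.

[7] A. C. Gilbert, M. J. Strauss and J. A. Tropp. A tutorial on fast Fourier sampling. *IEEE Signal Processing Magazine* 25(2), 2008.

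[8] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[9] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Simple and practical algorithm for sparse Fourier transform. SODA 2012.

[10] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. STOC 2012. arXiv:1201.2501.

[11] M. Kapralov, A. Velingker and A. Zandieh. Dimension-independent sparse Fourier transform. SODA 2019. arXiv:1902.10633.

[12] A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

[13] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. STOC 1991.

[14] V. Nakos, Z. Song and Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. FOCS 2019. arXiv:1909.11123.

[15] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS 2011. arXiv:1110.4414.

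[16] J. Zou, A. Gilbert, M. Strauss and I. Daubechies. Theoretical and experimental analysis of a randomized algorithm for sparse Fourier transform analysis. arXiv:math/0411102, 2004.
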